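\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\es}{\emptyset}

\title{\bf\Large A Complexity Trichotomy for Stable Matching\\ with Non-Responsive Couples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider many-to-one matching between hospitals and doctors, some of whom form \emph{couples}. Fix a set of permitted preference lists for couples, closed under renaming hospitals, and leave capacities and single doctors unrestricted. We use the stability notion of Kojima, Pathak and Roth, and assume that a couple which accepts two posts at one hospital also accepts either post alone. We prove that every such set falls into one of three cases:
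\begin{enumerate}
\item[(i)] a stable matching can be found, or shown not to exist, in polynomial time;
\item[(ii)] a stable matching always exists, but finding one is PPAD-complete;
\item[(iii)] deciding whether a stable matching exists is NP-complete.
\end{enumerate}
The case is determined by how a couple's choice changes after one rejection. Three explicit conditions settle it when hospitals may rank doctors differently. The trichotomy also holds when hospitals share a \emph{common ranking}, with two further conditions.
\end{abstract}

\section{Introduction}

Clearinghouses for medical residents allow two doctors to submit a joint ranking of pairs of posts. A market with such couples may have no stable matching (Roth~\cite{roth}). Deciding whether it has one is NP-complete (Ronn~\cite{ronn}), even if all hospitals rank the doctors in the same way (Bir\'o, Irving and Schlotter~\cite{bis}).

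Two lines of work respond by restricting couples' preferences. The first seeks guaranteed existence. Klaus and Klijn~\cite{kk} obtain it for weakly responsive couples. Khare and Roy~\cite{kr}, whose paper is our starting point, let couples violate responsiveness in order to work at the same hospital. Under a common ranking, they find that existence depends on responsiveness for the better-ranked member, and they ask what happens when couples want to work in the same region.

The second line seeks algorithms. McDermid and Manlove~\cite{mm} prove hardness for very short lists. Cs\'aji, Manlove, McBride and Trimble~\cite{cmmt} give polynomial algorithms for several kinds of couples for which existence is not guaranteed. Cs\'aji~\cite{csaji} exhibits a class of markets in which a stable matching always exists but is PPAD-hard to find. That class is defined by an association between hospitals which all couples must respect.

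Each of these results concerns a particular restriction. We classify all restrictions that apply to each couple separately and do not depend on the names of hospitals, in the spirit of Schaefer's theorem on satisfiability~\cite{schaefer}. Stability is that of Kojima, Pathak and Roth~\cite{kpr}. We make one assumption on preferences: a couple that accepts two posts at the same hospital also accepts either of them alone. This holds if all pairs are acceptable, and also if partners never ask for the same hospital together.

When hospitals may disagree, three properties matter (Theorem~\ref{th1}). Roughly, a rejection never makes the couple give up another post, or it causes at most one further change, or it makes the couple exchange at most one post for another. Each of the first two gives a polynomial algorithm. The third guarantees existence, but without either of the others it gives a PPAD-complete search problem. Every other domain is NP-complete.

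A common ranking adds two properties (Theorem~\ref{th2}). One says that the better-ranked member leads, and extends the condition of Khare and Roy. The other is a second source of PPAD-complete domains. In particular, suppose that a rejection can move both partners to another region. Under a common ranking the problem is then polynomial if the better-ranked member always leads, and NP-complete otherwise (Corollary~\ref{cor1}).

The proofs draw on several known ideas. Cutoffs are a standard description of stable matchings~\cite{al}. The link between stable matching, circuits without fan-out and nonexpansive maps is due to Mayr and Subramanian~\cite{ms} and Feder~\cite{f92,f95}. Unimodularity is used to obtain equilibria in~\cite{dkm,bk} and stable matchings in~\cite{huang}; we need it only for the changes caused by single rejections. Our PPAD-hardness proof, like that of~\cite{csaji}, reduces from \textsc{Pure-Circuit} and uses applicants with two choices as wires.

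Section~2 presents the model, and Section~3 describes a couple's reaction to a rejection. Sections~4 and~5 state the classification without and with a common ranking. Section~6 concludes. The theorems are proved in the Appendix.

\section{The framework}

\subsection{Preferences and matchings}

There is a finite set $H$ of hospitals and a finite set $D$ of doctors. Let $\bar H=H\cup\{\es\}$, where $\es$ stands for being unmatched. Hospital $h$ has a capacity $\kappa_h\ge1$ and a strict ranking of $D$. From any set of doctors it \emph{chooses} the best $\kappa_h$, or all of them if there are fewer.

Each doctor is single or belongs to one couple $c=(f,m)$. A single doctor lists her acceptable hospitals in strict order, followed by $\es$. A couple lists its acceptable pairs $(x,y)\in\bar H^2$ in a strict order $\succ$, where $f$ goes to $x$ and $m$ to $y$. The list ends with $(\es,\es)$, which we omit when displaying it. Unlisted pairs are worse than all listed ones.

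A \emph{matching} $\mu$ gives every single doctor and every couple an entry of its list, so that the set $\mu(h)$ of doctors at $h$ has at most $\kappa_h$ members.

\subsection{Stability}

Hospital $h$ \emph{accepts} a set $T$ of doctors at $\mu$ if it chooses all of $T$ from $\mu(h)\cup T$.

\begin{definition}
A single doctor $s$ \emph{blocks} $\mu$ if a hospital that she prefers to $\mu(s)$ accepts $\{s\}$. A couple $c$ \emph{blocks} $\mu$ if there is a pair $P\succ\mu(c)$ such that each hospital in $P$ accepts the set of members that $P$ sends to it. A matching is \emph{stable} if nobody blocks it.
\end{definition}

This is the notion of~\cite{kpr,nv}. It differs from those of~\cite{kr,mm} only for pairs of the form $(h,h)$. Unlike~\cite{kr}, we allow incomplete lists and do not fix the total capacity.

\subsection{Domains}

The member of a couple whom $h$ ranks higher is \emph{senior} at $h$, and the other is \emph{junior} at $h$. The \emph{type} of a couple consists of its list and of the senior member at each hospital on the list, up to renaming hospitals.

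A \emph{domain} $\Gamma$ is any set of types, finite or infinite. A \emph{$\Gamma$-market} is a market in which every couple has a type in $\Gamma$. Nothing else is restricted. To restrict lists alone, one includes each permitted list with all patterns of seniority. In computational statements the input is promised to be a $\Gamma$-market. Our assumption on types is the following.

\medskip\noindent\textbf{Assumption (A).} If $(h,h)$ is listed, then so are $(h,\es)$ and $(\es,h)$.

\subsection{Three known results}

\begin{enumerate}
\item[(K1)] (Feder~\cite{f92,f95}.) Let $F:\{0,1\}^n\to\{0,1\}^n$ be given by an oracle, and suppose that it does not increase Hamming distances. In time polynomial in $n$ one can find a fixed point of $F$ or determine that there is none.
\item[(K2)] (\cite{pap,ey}.) Let $F$ map a box to itself, be computable in polynomial time, and be Lipschitz. Finding $t$ with $\|F(t)-t\|\le\varepsilon$ is in PPAD, where $\varepsilon$ and the Lipschitz constant are given in binary.
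\item[(K3)] (Deligkas, Fearnley, Hollender and Melissourgos~\cite{pure}.) The following problem, \textsc{Pure-Circuit}, is PPAD-complete. Each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. A \textsc{nor} gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A \textsc{purify} gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.
\end{enumerate}

\section{How a couple reacts to a rejection}

Fix a type. A \emph{level vector} $\ell\in\{0,1,2,3\}^H$ records what each hospital offers the couple: nothing at level $0$, a post for the senior at level $1$, one post for either member at level $2$, and posts for both at level $3$. Accordingly, a pair \emph{needs} level $0$, $1$, $2$ or $3$ at $h$ if it sends there nobody, the senior only, the junior only, or both.

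Let $B(\ell)$ be the best listed pair whose needs are at most $\ell$. We often use the fact that lowering $\ell$ does not change $B(\ell)$ as long as its needs are still met.

Let $e_h$ be the unit vector of $h$, let $e_\es=0$, and put $\chi(x,y)=e_x+e_y$. The norm $\|\cdot\|$ is the sum of absolute values.

\begin{definition}
If $P=B(\ell)$ differs from $Q=B(\ell-e_h)$, then $P\to Q$ is a \emph{step} at $h$ from $\ell$. Its \emph{vector} is $\delta=\chi(P)-\chi(Q)$, and its \emph{size} is $\|\delta\|$.
\end{definition}

In a step at $h$, the pair $P$ needs exactly level $\ell_h$ at $h$, and $\delta_h\ge0$. Two kinds of steps play a special role.
\begin{itemize}
\item A \emph{double release} is a step in which $P$ places both members and $Q$ uses no hospital of $P$. Equivalently, the positive entries of $\delta$ sum to $2$.
\item A \emph{handover} is a step with $\delta_h=0$. Here $\ell_h=2$, and the senior takes over the junior's post at $h$. Thus $\chi(P)=e_h+e_x$ and $\chi(Q)=e_h+e_y$ for some $x,y\in\bar H\setminus\{h\}$. The handover is \emph{firm} if $x\notin\{\es,y\}$ and $P\succ(h,h)$.
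\end{itemize}

\section{The classification with non-identical hospital preferences}

\begin{definition}
A type satisfies
\begin{enumerate}
\item[(i)] \emph{substitution} (SUB) if it has no double release and no firm handover;
\item[(ii)] \emph{single adjustment} (SA) if, for every $h$, each step at $h$ has $\|\delta-e_h\|\le1$;
\item[(iii)] \emph{exchange} (EX) if each step has $\delta=e_x-e_y$ for some $x,y\in\bar H$.
\end{enumerate}
A domain satisfies a property if all of its types do.
\end{definition}

SUB is a weak form of the substitutes condition~\cite{hm}. Under SA, losing a post leads the couple to take or to give up at most one other post. Giving up the other post is a complementarity, so stable matchings may fail to exist. SA includes the type-a couples of~\cite{cmmt}. Under EX, the couple gives up at most one post and takes at most one, but the post it gives up need not be at the rejecting hospital.

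\begin{theorem}\label{th1}
Let $\Gamma$ be a domain satisfying (A), and consider $\Gamma$-markets.
\begin{enumerate}
\item[(i)] If $\Gamma$ satisfies SUB or SA, then in polynomial time one can find a stable matching or determine that none exists. Under SUB one always exists.
\item[(ii)] If $\Gamma$ satisfies neither of these but satisfies EX, then a stable matching always exists and finding one is PPAD-complete.
\item[(iii)] Otherwise, deciding whether a stable matching exists is NP-complete.
\end{enumerate}
\end{theorem}

The three parts are proved in Appendices~\ref{apI}, \ref{apII} and~\ref{apIII}.

\section{The classification with a common hospital preference}

Suppose now that all hospitals have the same ranking. Following~\cite{kr}, we call this assumption CPI and name the members of each couple so that $f$ is senior everywhere. Doctors could then be placed in rank order, except that a rejection of $m$ may undo the earlier placement of $f$. The next definition isolates this effect.

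\begin{definition}
Let $\ell$ have no entry equal to $2$, and let $\ell_h=3$. If $P=B(\ell)$ differs from $Q=B(\ell-2e_h)$, then $P\to Q$ is a \emph{drop} at $h$. Its vector $\delta$ and size are defined as for steps. The drop is \emph{backward} if $\delta_g\ne0$ for some $g$ with $\ell_g=1$.

A type is \emph{led by $f$} (LF) if it has no backward drop. It satisfies \emph{bounded feedback} (BF) if every step has size at most $2$ and every backward drop has size $1$.
\end{definition}

Thus a drop is a rejection of $m$, and it is backward if it makes $f$ enter or leave a hospital that is already closed to $m$. Couples with the RVT and RF properties of~\cite{kr} satisfy LF: at a level vector with no entry $2$, the member $f$ takes her best available hospital whatever is available to $m$.

\begin{theorem}\label{th2}
Let $\Gamma$ be a domain satisfying (A) in which $f$ is always senior, and consider $\Gamma$-markets with CPI.
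\begin{enumerate}
\item[(i)] If $\Gamma$ satisfies SUB, SA or LF, then in polynomial time one can find a stable matching or determine that none exists. Under SUB or LF one always exists.
\item[(ii)] If $\Gamma$ satisfies none of these but satisfies EX or BF, then a stable matching always exists and finding one is PPAD-complete.
\item[(iii)] Otherwise, deciding whether a stable matching exists is NP-complete.
\end{enumerate}
\end{theorem}

We prove it together with Theorem~\ref{th1}. None of the five properties is redundant.

\begin{example}
In the table, different letters denote different hospitals and $f$ is always senior. The middle column gives all of the five properties that the domain satisfies.
\begin{center}\small
\begin{tabular}{lll}
\hline
Domain & Property & Complexity under CPI\\
\hline
$(\es,a)\succ(b,g)\succ(b,\es)\succ(\es,g)$ & SUB & polynomial\\
$(a,b)\succ(a,h)\succ(g,b)$ & SA & polynomial\\
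$(a,b)\succ(a,\es)\succ(g,h)\succ(g,\es)$ & LF & polynomial\\
$(a,h)\succ(h,b)\succ(h,\es)\succ(\es,b)$ & EX & PPAD-complete\\
the two types $(a,h)\succ(h,\es)$ and $(a,b)\succ(a,\es)$ & BF & PPAD-complete\\
$(a,b)\succ(g,h)$ & none & NP-complete\\
\hline
\end{tabular}
\end{center}
It follows that the union of any two of the first five domains is NP-complete.
\end{example}

Call a step a \emph{relocation} if it has size $4$. A couple makes such a step when a rejection moves both members from one region to another. A relocation violates SUB, SA, EX and BF, so the theorems give the following.

\begin{cor}\label{cor1}
Let $\Gamma$ satisfy (A) and contain a type with a relocation. Then deciding existence in $\Gamma$-markets is NP-complete. If $f$ is always senior, this remains true under CPI unless $\Gamma$ satisfies LF. If it does, every $\Gamma$-market with CPI has a stable matching, which can be found in polynomial time.
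\end{cor}

The proofs also identify the domains with guaranteed existence; see the end of Appendix~\ref{apIII}.

\begin{cor}\label{cor2}
Let $\Gamma$ satisfy (A). Every $\Gamma$-market has a stable matching if and only if $\Gamma$ satisfies SUB or EX. If $f$ is always senior, every $\Gamma$-market with CPI has one if and only if $\Gamma$ satisfies SUB, EX, LF or BF.
\end{cor}

\begin{remark}
The five properties can be tested in time polynomial in the length of a list. To test whether $P\to Q$ is a step or a backward drop at $h$, it suffices to try the smallest level vector of the required form that meets the needs of both pairs.
\end{remark}

\section{Conclusion}

Under Assumption (A), a couple's reaction to one rejection determines the complexity of stable matching on every domain, with or without a common ranking. Two extensions remain open. The first is to remove (A). The NP-hardness proofs do not use it, but the positive results for SA, LF and BF do. The second is to treat the blocking rules of~\cite{kr,mm} for pairs $(h,h)$. For domains that list no such pair, our theorems already apply to those rules.

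\section{Appendix: Proofs}

\subsection{Preliminary lemmas}

Given a matching $\mu$ and a couple $c$, let $\ell^\mu_h$ be the number of the sets $\{\text{senior}\}$, $\{\text{junior}\}$, $\{f,m\}$ that $h$ accepts. If $h$ accepts one of these sets, it accepts the earlier ones. Hence $c$ does not block $\mu$ if and only if $\mu(c)=B(\ell^\mu)$.

Turn the ranking of $h$ into a sequence of $L_h$ \emph{positions} by giving each junior two consecutive positions and every other doctor one. A \emph{cutoff vector} $t$, with integers $0\le t_h\le L_h$, opens the first $t_h$ positions of each $h$. A single doctor demands her best hospital at which her position is open, or $\es$. A couple demands $B(\ell(t))$, where $\ell_h(t)$ counts its open positions at $h$.

Let $X_h(t)$ be the total demand for $h$. We say that $t$ \emph{clears} if $X_h(t)\le\kappa_h$ for all $h$, with equality whenever $t_h<L_h$. Closing one position affects only its owner. Therefore $X(t)-X(t-e_h)$ is $0$, or $e_h-e_y$ for a single doctor, or the vector of a step at $h$.

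\begin{lemma}\label{cut}
If $t$ clears, then the demands form a stable matching. If no type has a step at a hospital $h$ with $\delta_h=2$, then every stable matching arises in this way.
\end{lemma}

\begin{proof}
Let $t$ clear and let $\mu$ be the resulting matching. If $t_h<L_h$, then $h$ is full of doctors with an open position, so it accepts no doctor without one. If $\ell_h(t)=2$ for a couple, then $h$ holds at least $\kappa_h-1$ doctors from outside the couple, all above the junior, so it does not accept $\{f,m\}$. Thus no single doctor blocks, and $\ell^\mu\le\ell(t)$ for each couple. So $\mu$ is stable.

Conversely, let $\mu$ be stable. If $h$ is not full, put $t_h=L_h$. Otherwise let $t_h$ be the position of the worst doctor $d$ in $\mu(h)$. If $d$ is a junior, take the second position when the senior is also at $h$, and the first otherwise. Then $h$ accepts an individual doctor exactly when that doctor has an open position. So single doctors demand their assignments, and $\min(\ell_h(t),2)=\min(\ell^\mu_h,2)$ for each couple $c$.

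If $\ell_h(t)=2$, then the junior is $d$ and the senior is elsewhere, so $\ell^\mu_h=2$. If $\ell_h(t)=3$ and $\mu(c)$ uses $h$, then $h$ holds both members, has a vacancy, or holds a doctor below the junior. In each case $\ell^\mu_h=3$. Hence $\ell(t)$ arises from $\ell^\mu$ by raising some entries from $2$ to $3$ at hospitals that $\mu(c)$ does not use. Raise them one at a time. The first change of choice would give a step with $\delta_h=2$. So $B(\ell(t))=\mu(c)$.
\end{proof}

\begin{lemma}\label{double}
Let $P\to Q$ be a step at $h$ from $\ell$. Suppose $g\ne h$, $\ell_g=2$ and $(g,g)\succ Q$. Then $(g,g)\to Q$ is a step, and so is one of $(g,g)\to P$ and $P\to(g,g)$.
\end{lemma}

\begin{proof}
Raising $\ell_g$ to $3$ makes only one new pair available, namely $(g,g)$. So $B(\ell+e_g-e_h)=(g,g)$, and $B(\ell+e_g)$ is the better of $P$ and $(g,g)$.
\end{proof}

A step at $h$ from $\ell$ is \emph{clean} if $\ell_g\ne2$ for all $g\ne h$.

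\begin{lemma}\label{clean}
Let $P\to Q$ be a step at $h$ such that no hospital other than $h$ is used by both pairs. Then either $P\to Q$ occurs as a clean step at $h$, or the type has a clean step between two pairs with no common hospital. The latter step can be taken to be a double release if $P$ places both members, and to have size at least $3$ if $Q\ne(\es,\es)$.
\end{lemma}

\begin{proof}
Lower each $\ell_g$, $g\ne h$, to the larger of the needs of $P$ and $Q$. Then raise those of these entries that equal $2$ to $3$, one at a time. This preserves the step unless we meet $g$ with $(g,g)\succ Q$. In that case exactly one of $P,Q$ uses $g$. Let $R$ be the other. Lemma~\ref{double} gives a step between $(g,g)$ and $R$ that starts from $(g,g)$ or from $P$. It has all the required properties except perhaps cleanness.

Apply the same procedure to this new step. If it fails, it does so at a hospital $g'$ used by $R$, and we obtain a step between $(g,g)$ and $(g',g')$. That step is a double release of size $4$, and it is clean once the levels are lowered to the needs.
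\end{proof}

\begin{lemma}\label{keep}
Consider a type satisfying (A) in which $f$ is always senior and no backward drop has size $2$ or more. If $(h,h)\to Q$ is a drop at $h$, then $Q$ uses $h$.
\end{lemma}

\begin{proof}
Suppose not. Let $\ell$ be the level vector of the drop, and put $\ell^\circ_g=\min(\ell_g,1)$ for all $g$. By (A), $B(\ell^\circ)=(x,\es)$ with $x\ne\es$. If $x\ne h$, then $(h,h)\to(x,\es)$ is a backward drop of size $3$ from $\ell^\circ+2e_h$.

If $x=h$, pass from $\ell-2e_h$ to $\ell^\circ$ by lowering entries from $3$ to $1$, one at a time. Some drop, at a hospital $g\ne h$, leads from a pair that does not use $h$ to a pair $(h,y)$. It is backward. The first pair uses $g$, and the second does not, since $g$ is now closed to $m$. So its size is at least $2$, a contradiction.
\end{proof}

\subsection{Proof of part (i) of Theorems \ref{th1} and \ref{th2}}\label{apI}

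\paragraph{Domains satisfying SA.} A step at $h$ with $\delta_h=2$ would have $\delta=2e_h$. It would lead from $(h,h)$ to $(\es,\es)$ although $(h,\es)$ is still available, contrary to (A). By Lemma~\ref{cut}, it therefore suffices to search for a clearing cutoff vector.

Let $F(t)$ be $t+\kappa-X(t)$, with each coordinate truncated to $[0,L_h]$. Since $X_h(t)=0$ when $t_h=0$, the fixed points of $F$ are exactly the clearing vectors. Before truncation, the images of $t$ and $t-e_h$ differ by
\[
e_h-\bigl(X(t)-X(t-e_h)\bigr).
\]
By SA this has norm at most $1$. Hence $\|F(t)-F(t')\|\le\|t-t'\|$ for all $t,t'$.

Encode $t_h$ as $t_h$ ones followed by $L_h-t_h$ zeros, and decode any string of $L_h$ bits by counting its ones. Decoding, applying $F$ and encoding gives a map of a hypercube that does not increase Hamming distances. Its fixed points are the codes of the fixed points of $F$. Now apply (K1).

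\paragraph{Domains satisfying SUB.} There is no double release, so Lemma~\ref{double} gives:
\begin{quote}
$(*)$ If $P\to Q$ is a step at $h$ from $\ell$, and $g\ne h$, $\ell_g=2$ and $(g,g)\succ Q$, then $Q$ uses $g$. So does $P$, if it places both members.
\end{quote}
Call $\ell$ \emph{unsettled at $h$} if there is a step at $h$ from $\ell$ with $\delta\not\le e_h$, and \emph{settled} if this holds for no $h$. By SUB, such a step $P\to Q$ is a handover with
\begin{equation}\label{uns}
\ell_h=2,\quad \chi(P)=e_h+e_x,\quad \chi(Q)=e_h+e_y,\quad x\notin\{\es,y,h\},\quad (h,h)\succ P.
\end{equation}

\begin{claim}
If $\ell$ is unsettled at $h$, then $\ell-e_h$ is settled.
\end{claim}
\begin{proof}
If $\ell-e_h$ is unsettled at $g$, then $g\ne h$, $\ell_g=2$ and $(g,g)\succ Q$. By $(*)$ both $P$ and $Q$ use $g$. So $x=g=y$, contradicting~\eqref{uns}.
\end{proof}

\begin{claim}
If $\ell$ is settled and $\ell-e_g$ is unsettled at $h$, then $\chi(B(\ell-e_g-e_h))\ge\chi(B(\ell))-e_g$.
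\end{claim}
\begin{proof}
Let $P\to Q$ be the step at $h$ from $\ell-e_g$, with $x,y$ as in~\eqref{uns}, and let $P_0=B(\ell)$. It suffices to show that $\chi(P_0)\le e_g+e_h$. If $g=h$, then $\ell_h=3$ and $P_0=(h,h)$. So let $g\ne h$. If $P_0\ne P$, then $P_0\to P$ is a step at $g$. Thus $P_0$ uses $g$, and by $(*)$ its other post, if any, is at $h$.

It remains to show that $P_0=P$ implies $x=g$. Suppose $x\ne g$, and let $Q_0=B(\ell-e_h)$. As $\ell$ is settled, $Q_0$ uses $x$. But $Q$ does not, so $Q_0\to Q$ is a step at $g$ and $\ell-e_h$ is unsettled at $g$. Hence $\ell_g=2$ and $(g,g)\succ Q_0$. Applying $(*)$ to the step $P_0\to Q_0$ shows that $P$ uses $g$, which is false.
\end{proof}

Start with $t=L$. All levels equal $3$, so all couples are settled. While $X_g(t)>\kappa_g$ for some $g$, lower $t_g$ by one. If the affected couple becomes unsettled at $h$, then its level at $h$ is $2$, so the last open position of $h$ is its own. Close that position too.

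By the two claims, after each round all couples are settled, $X_g$ has fallen by at most one, and no other demand has fallen. A hospital $h\ne g$ whose cutoff is lowered in the round already had $t_h<L_h$. Thus $X_h(t)\ge\kappa_h$ holds throughout for every $h$ with $t_h<L_h$. After at most $\sum_hL_h$ rounds, $t$ clears.

\paragraph{Domains satisfying LF, under CPI.} Start with $t=0$ and all hospitals \emph{active}. Take the doctors in rank order. In a doctor's round, open all of that doctor's positions at the active hospitals. Then make permanently inactive each hospital whose demand equals its capacity. We show that a round leaves demand at inactive hospitals unchanged and raises demand at each active hospital by at most one. The final vector then clears.

This is immediate for a single doctor and for a senior $f$. In the round of $m$, raise the levels at active hospitals from $1$ to $3$, one at a time. Inactive hospitals have level $0$ or $1$, so by LF the couple's demand for them does not change. Suppose demand at $h$ rises by two, so that the initial pair does not use $h$ and the final pair is $(h,h)$. Raise $h$ last. By LF, the pair chosen just before that still does not use $h$. This contradicts Lemma~\ref{keep}. \qed

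\subsection{Markets as circuits}\label{apC}

A \emph{gate} is a set of hospitals together with some couples and single doctors who list only these hospitals. A \emph{wire} is a single doctor with a list $a\succ b$, where $a$ and $b$ lie in different gates. She is an \emph{output} of the gate of $a$ and an \emph{input} of the gate of $b$. Her \emph{value} is $0$ if she is matched to $a$, and $1$ otherwise. An unused output lists only $a$. An input fixed at $1$ lists only $b$, and an input fixed at $0$ is omitted.

Given its input values, the \emph{local market} of a gate consists of its own hospitals and doctors, its outputs, and its inputs of value $1$. There each wire lists only her hospital in this gate. Every possible block involves the hospitals of just one gate, and a wire wants her second choice only if her value is $1$. Hence a matching is stable if and only if it is stable in each local market. Moreover, stable matchings of the local markets that agree on the values of all wires combine into a stable matching. We may therefore analyze gates separately.

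In each gate below, the order among the inputs is immaterial, and $w$ denotes the number of inputs of value $1$.

\paragraph{Sorting.} One hospital of capacity $k$ ranks $k$ inputs above $k$ outputs. Exactly the $w$ lowest outputs get value $1$, so the gate sorts its inputs. For $k=2$, the higher output is the conjunction of the inputs.

\paragraph{The gates $G_K$.} Fix a type, a hospital $h$ on its list, and levels $\ell_g\in\{0,1,3\}$ at the other hospitals on its list. Write $B_j$ for the couple's choice when the level at $h$ is $j$. The gate $G_K$ has $K$ couples of this type. They share $h$, and each has a private copy of every other hospital $g$, built as follows.
\begin{itemize}
\item If $\ell_g=0$, the capacity is $1$, and a single doctor listing only $g$ is ranked above both members.
\item If $\ell_g=1$, the capacity is $1$, and an output is ranked between the members. We call this output \emph{early}.
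\item If $\ell_g=3$, the capacity is $2$, and two outputs are ranked below both members.
\end{itemize}
Whenever no single doctor blocks, $\ell^\mu_g=\ell_g$. The lowest output at $g$ then has value $1$ exactly when the couple uses $g$. The other output, if present, has value $1$ exactly when the couple uses $g$ twice.

The shared hospital $h$ has capacity $K+1$. It ranks the $K$ seniors first, then two inputs, then the $K$ juniors, and last one output.

\begin{lemma}\label{gate}
\begin{enumerate}
\item[(a)] In $G_1$, the pairs that the couple gets in locally stable matchings are exactly the following: $B_{3-w}$, and also $B_1$ if $w=1$ and $B_1$ uses $h$.
\item[(b)] Suppose $B_3=B_2$ and $B_2\to B_1$ is a handover. For $w\in\{0,2\}$, the gate $G_K$ has a locally stable matching, and in every such matching all couples get $B_{3-w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $w=0$, the level at $h$ is $3$. If $w=2$, both posts go to doctors above the junior, and the level is $1$. If $w=1$, the input holds one post. The level is then $1$ if the senior holds the other, and $2$ otherwise. Finally, if $B_2$ places the senior at $h$, then $B_2=B_1$. So only the stated pairs can occur.

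(b) Each couple has level at least $1$ at $h$, so it takes exactly one post there. If $w=0$, each couple therefore has level $3$. If $w=2$, some input is rejected. Then no junior is at $h$, and every couple gets $B_1$.

Conversely, in both parts, give the couples the stated pairs and give the remaining posts to the best single applicants. The levels are then as described, so the matching is locally stable.
\end{proof}

\begin{lemma}\label{switch}
Let $P\to Q$ be a clean step at $h$ such that $Q$ does not use $h$. There is a gate with one input and $\|\delta\|-1$ outputs. Each positive unit of $\delta-e_h$ gives an output equal to the negation of the input, and each negative unit gives a copy of the input.
\end{lemma}

\begin{proof}
If $\ell_h=3$ or $\ell_h=2$, take $G_1$ with one input fixed at $0$ or $1$, respectively. If $\ell_h=1$, keep the private hospitals of $G_1$, but give $h$ capacity $1$ and the ranking: input, senior, a single doctor listing only $h$, junior. The level at $h$ is then $1-w$. No output of this last variant is counted as early.

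In all cases the couple gets $P$ on input $0$ and $Q$ on input $1$. The outputs at the private hospitals account for the entries $\delta_g$ with $g\ne h$. If $\delta_h=2$, the output at $h$ is rejected exactly on input $0$.
\end{proof}

Without CPI, the rankings specified above can be completed arbitrarily. Under CPI we use the following.

\begin{lemma}\label{rank}
Suppose that $f$ is always senior and that every directed cycle of a circuit of these gates contains an early wire. Then all hospitals can be given the same ranking.
\end{lemma}

\begin{proof}
Rank first the single doctors at hospitals of level $0$, then the seniors of all gates $G_K$, then all early wires. Without the early wires the circuit is acyclic. Visit its gates in topological order, so that all wires entering a gate are ranked before it is visited. For a gate $G_K$, append any fixed inputs, the juniors, and the remaining outputs. For a sorting gate, append any fixed inputs and then the outputs. For the last variant in Lemma~\ref{switch}, append a fixed input if there is one, then $f$, the doctors that must lie between $f$ and $m$, then $m$, and then the remaining outputs. This respects every ranking specified above.
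\end{proof}

\subsection{Proof of part (ii) of Theorems \ref{th1} and \ref{th2}}\label{apII}

A \emph{chain} in $\mathbb Z^k$ is a sequence $t^0,\dots,t^k$ in which each term lowers one coordinate of the previous term by one, and each coordinate is lowered once. A matrix is \emph{totally unimodular} if every square submatrix has determinant $0$ or $\pm1$.

\begin{lemma}\label{zero}
Let $Z$ map the integer points of $\prod_{i=1}^k[0,N_i]$ to $\mathbb Z^k$, with $Z_i(t)<0$ if $t_i=0$ and $Z_i(t)>0$ if $t_i=N_i$. Suppose that, for every chain in the box, the matrix $\Delta$ with columns $Z(t^{j-1})-Z(t^j)$ is totally unimodular. Then $Z$ has a zero. If $Z$ is computable in polynomial time, finding a zero is in PPAD.
\end{lemma}

\begin{proof}
The chains are the vertex sets of the simplices of the standard (Freudenthal) triangulation of the box. Extend $Z$ affinely on each simplex, and let $\eta_i=2^{-i-1}$. Consider the map $t\mapsto t+\eta-Z(t)$, truncated to the box. It has a fixed point by Brouwer's theorem. Since $Z_i\le-1$ and $Z_i\ge1$ on the two faces of coordinate $i$, the truncation is inactive at any sufficiently accurate approximate fixed point. So there is a point $t$ whose image $\eta'=Z(t)$ satisfies $\|\eta'-\eta\|<2^{-k-1}$, and by (K2) finding one is in PPAD. The choice of $\eta$ gives
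\begin{equation}\label{eta}
0<|\nu\cdot\eta'|<\tfrac12\qquad\text{for all nonzero }\nu\in\{0,\pm1\}^k.
\end{equation}

Take a simplex containing $t$. Then $t=t^k+\sum_j\lambda_j(t^{j-1}-t^j)$ with $0\le\lambda_1\le\dots\le\lambda_k\le1$, and $\eta'=Z(t^k)+\Delta\lambda$. A singular totally unimodular matrix has a nonzero left null vector $\nu\in\{0,\pm1\}^k$, by Cramer's rule. For such a vector $\nu\cdot\eta'$ would be an integer, contradicting~\eqref{eta}. So $\Delta$ is invertible, and $\Delta^{-1}$ has entries $0,\pm1$.

By~\eqref{eta}, the integer vector $\lambda^*=-\Delta^{-1}Z(t^k)=\lambda-\Delta^{-1}\eta'$ is obtained by rounding each entry of $\lambda$ to the nearest integer. It is therefore a nondecreasing vector of zeros and ones. It describes a vertex of the simplex, and $Z$ vanishes there.
\end{proof}

\paragraph{Existence and membership in PPAD under EX.} Put $N_h=L_h+\kappa_h+1$ and
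\begin{equation}\label{Z}
Z_h(t)=X_h(\min(t,L))+\max(t_h-L_h,0)-\kappa_h .
\end{equation}
The boundary conditions of Lemma~\ref{zero} hold. Every column of $\Delta$ has the form $e_x-e_y$ with $x,y\in\bar H$, so $\Delta$ is totally unimodular. At a zero of $Z$, the vector $\min(t,L)$ clears.

\paragraph{Existence and membership in PPAD under BF and CPI.} We now open and close a junior's two positions together. So let $t_h$ count doctors rather than positions, and use~\eqref{Z} with $|D|$ in place of $L_h$. Consider the column of $\Delta$ in which $t_h$ is lowered. It equals $e_h$ if $t_h>|D|$. Otherwise $h$ closes to the doctor $d$ of rank $t_h$. We claim that the column has norm at most $1$, or equals $e_h\pm e_g$ for some $g\ne h$ that is still open to $d$.

This is clear if $d$ is single. If $d=f$, a nonzero column is the vector of a step with $\delta_h=1$ and size at most $2$, and every hospital used in the step is open to $f$. If $d=m$, a nonzero column is the vector of a drop $P\to Q$. If $P=(h,h)$, then $Q=(h,y)$ by Lemma~\ref{keep}, and the claim holds. Otherwise $P=(x,h)$, and the drop is also a step, so its size is at most $2$. Suppose the size is $2$. Then the drop is not backward, so every $g\ne h$ with $\delta_g\ne0$ is open to $m$. If $\delta_h=0$, then $Q=(h,y)$, where $x$ and $y$ are distinct hospitals. Lowering $\ell_x$ to $1$ would then give a backward drop of size $2$. So $\delta_h=1$, and the claim follows.

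Order the hospitals by increasing $t^0_h$, and break ties by the order in which the chain lowers them. In a column $e_h\pm e_g$ as above, $g$ comes after $h$, because $g$ is still open to the doctor of rank $t^0_h$. Each hospital is lowered only once. Hence the columns with two nonzero entries are the edges of a forest on $H$. Every square submatrix of $\Delta$ thus has a column with at most one nonzero entry. Expanding along that column shows inductively that $\Delta$ is totally unimodular, and Lemma~\ref{zero} applies.

\paragraph{PPAD-hardness.} We first find a type and levels as in Lemma~\ref{gate}(b) such that $B_3$ uses a hospital $x$ that $B_1$ does not use. Under CPI we also want $\ell_x=1$.

Suppose $\Gamma$ satisfies EX but not SUB. It has no double release, so it has a firm handover, and by Lemma~\ref{clean} this handover occurs as a clean step. Firmness gives $B_3=B_2$ and the hospital $x$. If $f$ is always senior, then $B_3=(x,h)$, and we may lower $\ell_x$ to $1$. Suppose instead that $\Gamma$ satisfies BF but not LF. Then it has a backward drop of size $1$. Such a drop has the form $(x,h)\to(h,\es)$ with $\ell_x=1$, as required.

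Use the $K$ outputs of $G_K$ that indicate whether the couples use their copies of $x$. They are all $1$ if $w=0$ and all $0$ if $w=2$. Under CPI they are early.

Given an instance of \textsc{Pure-Circuit}, represent each node by a gate $G_K$ with $K\ge2$, large enough to supply two outputs to every gate that reads the node. The node has value $b\in\{0,1\}$ if all $K$ outputs equal $b$, and value $\bot$ otherwise.
\begin{itemize}
\item For \textsc{nor}, sort the four wires from the input nodes. Feed the two largest values into the gate of the output node. If both input nodes are $0$, this gate has $w=0$. If one of them is $1$, it has $w=2$.
\item For \textsc{purify}, feed the two wires from the input node into a new gate $G_4$, and sort its outputs. Feed the two smallest values into the gate of one output node and the two largest into that of the other. One half of a sorted binary list is constant, so one output node has a value in $\{0,1\}$. An input in $\{0,1\}$ is negated twice and so reaches both output nodes.
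\end{itemize}
Under CPI, every cycle contains an early wire, and Lemma~\ref{rank} applies. The market has a stable matching by the preceding paragraphs, and every stable matching solves the instance. By (K3), the proof is complete. \qed

\subsection{Proof of part (iii) of Theorems \ref{th1} and \ref{th2}}\label{apIII}

Stability can be verified in polynomial time, so the problem is in NP. For hardness we build three fixed circuits:
\begin{itemize}
\item \textsc{not}, whose output is the negation of its input;
\item \textsc{free}, which has no input and whose output can take either value;
\item \textsc{check}, which has one input and has a stable matching exactly when the input is $0$.
\end{itemize}
Under CPI, every cycle inside these circuits will contain an early wire.

These circuits suffice for a reduction from 3-SAT. For a variable with $k$ occurrences, sort the outputs of $k+2$ copies of \textsc{free} into $y_0\le\dots\le y_{k+1}$, and feed $y_{k+1}\wedge\neg y_0$ into a \textsc{check}. Then $y_1,\dots,y_k$ must be equal, and both common values are possible. Use them as the occurrences of the variable. For each clause, feed the conjunction of its negated literals into a \textsc{check}. The market has a stable matching if and only if the formula is satisfiable. No new cycles are created, so Lemma~\ref{rank} applies under CPI.

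A \textsc{relay} is a circuit whose output equals its input and, under CPI, is an early wire. Without CPI, two copies of \textsc{not} form a \textsc{relay}. Given \textsc{not} and \textsc{relay}, we obtain a \textsc{check} with input $s$ from the loop
\begin{equation}\label{loop}
b=\textsc{relay}(\neg b\wedge s),
\end{equation}
which has a solution exactly when $s=0$. We distinguish two cases.

\paragraph{Case 1. Some step has size at least $3$.} The two pairs of such a step have no common hospital, and neither is $(\es,\es)$. By Lemma~\ref{clean} there is a clean step of size at least $3$. Lemma~\ref{switch} turns it into a gate with two outputs, each a copy or the negation of the input.

If $\Gamma$ has a clean double release, Lemma~\ref{switch} gives \textsc{not}, and hence we can duplicate values. Otherwise both outputs above are copies, so again we can duplicate values. In this second situation, Lemma~\ref{clean} shows that $\Gamma$ has no double release at all. As SUB fails, $\Gamma$ has a firm handover, which occurs as a clean step by the same lemma. Feed two copies of a value into its gate $G_1$. The couple gets $B_3=B_2$ on input $0$ and $B_1$ on input $1$. So the output at the hospital $x$ of the handover gives \textsc{not}.

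Under CPI, LF fails, so there is a backward drop. Feed two copies of a value into its gate $G_1$. By Lemma~\ref{gate}(a), some early output is a copy or the negation of that value. Preceding the circuit by \textsc{not} if necessary gives a \textsc{relay}.

Now~\eqref{loop} gives \textsc{check}. For \textsc{free}, duplicate the output of a \textsc{relay} and return one copy to its input.

\paragraph{Case 2. Every step has size at most $2$.} The entries of a step vector sum to at least $-1$. So a step violating EX is a double release. Lemmas~\ref{clean} and~\ref{switch} then give \textsc{not}.

A step with $\delta_h\ge1$ has $\|\delta-e_h\|\le1$. So a step violating SA is a handover with $\delta\ne0$, and by Lemma~\ref{clean} it occurs as a clean step. Take its gate $G_1$ with inputs fixed at $1$ and $0$. By Lemma~\ref{gate}(a), the couple can get either pair of the handover. Since $\delta\ne0$, some output distinguishes them. This gives \textsc{free}.

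Without CPI, \eqref{loop} completes the construction. Under CPI, BF fails, so there is a backward drop $P\to Q$ at some $h$ with size at least $2$. Let $g$ satisfy $\ell_g=1$ and $\delta_g\ne0$, and consider the gates of this drop.

\emph{Case 2.1. $Q$ does not use $h$.} In $G_1$ the couple gets exactly $B_{3-w}$ for each $w$. The early output at $g$ differs between $w=0$ and $w=2$, and hence between two consecutive values of $w$. Fix one input accordingly, and precede the other by \textsc{not} if necessary. This gives a \textsc{relay}, and hence a \textsc{check}.

\emph{Case 2.2. $Q$ uses $h$.} Then $Q=(h,y)$ and $P=(g,h)$. As the size is at least $2$, we have $y\ne\es$. We build a \textsc{check} with input $s$ directly, from one gate $G_1$ and one gate $G_2$.

Let $z=1$ if the couple of $G_1$ gets $Q$, and $z=0$ if it gets $P$. The lowest output at $y$ and the negation of the output at $g$ both equal $z$. Feed them into $G_2$. By Lemma~\ref{gate}(b), the two early outputs of $G_2$ at the copies of $g$ equal $1-z$. Feed into $G_1$ the first of these, and the conjunction of the second with $s$. Then $G_1$ has
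\[
w=(1-z)(1+s).
\]
If $z=1$, then $w=0$, which forces $P$, a contradiction. If $z=0$, then $w=1+s$, and by Lemma~\ref{gate}(a) the couple can get $P$ exactly when $s=0$. Every cycle passes through an early output of $G_2$, so this circuit is a \textsc{check}.

The two cases are exhaustive, and the proof is complete. \qed

\begin{proof}[Proof of Corollary~\ref{cor2}]
Existence under the stated properties was shown in Appendices~\ref{apI} and~\ref{apII}. The construction of \textsc{check} used only the failure of SUB and EX and, under CPI, of LF and BF. A \textsc{check} with its input fixed at $1$ is a market with no stable matching.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{al} E. M. Azevedo and J. D. Leshno, \emph{A supply and demand framework for two-sided matching markets}, J. Polit. Econ. 124 (2016).
\bibitem{bk} E. Baldwin and P. Klemperer, \emph{Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities}, Econometrica 87 (2019).
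\bibitem{bis} P. Bir\'o, R. W. Irving and I. Schlotter, \emph{Stable matching with couples: an empirical study}, ACM J. Exp. Algorithmics 16 (2011).
\bibitem{csaji} G. Cs\'aji, \emph{Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs}, arXiv:2611.28976 (2026).
\bibitem{cmmt} G. Cs\'aji, D. Manlove, I. McBride and J. Trimble, \emph{Couples can be tractable: new algorithms and hardness results for the Hospitals/Residents problem with Couples}, IJCAI 2024; arXiv:2311.00405.
\bibitem{dkm} V. Danilov, G. Koshevoy and K. Murota, \emph{Discrete convexity and equilibria in economies with indivisible goods and money}, Math. Social Sci. 41 (2001).
\bibitem{pure} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, \emph{Pure-Circuit: strong inapproximability for PPAD}, FOCS 2022; arXiv:2209.15149.
\bibitem{ey} K. Etessami and M. Yannakakis, \emph{On the complexity of Nash equilibria and other fixed points}, SIAM J. Comput. 39 (2010).
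\bibitem{f92} T. Feder, \emph{A new fixed point approach for stable networks and stable marriages}, J. Comput. System Sci. 45 (1992).
\bibitem{f95} T. Feder, \emph{Stable networks and product graphs}, Mem. Amer. Math. Soc. 116 (1995), no.~555.
\bibitem{hm} J. W. Hatfield and P. R. Milgrom, \emph{Matching with contracts}, Amer. Econ. Rev. 95 (2005).
\bibitem{huang} C. Huang, \emph{Stable matching: an integer programming approach}, Theoret. Econ. 18 (2023).
\bibitem{kr} S. Khare and S. Roy, \emph{Characterizing stability in many-to-one matching with non-responsive couples}, arXiv:2507.07490 (2025).
\bibitem{kk} B. Klaus and F. Klijn, \emph{Stable matchings and preferences of couples}, J. Econ. Theory 121 (2005); corrigendum with T. Nakamura, 144 (2009).
\bibitem{kpr} F. Kojima, P. A. Pathak and A. E. Roth, \emph{Matching with couples: stability and incentives in large markets}, Quart. J. Econ. 128 (2013).
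\bibitem{ms} E. W. Mayr and A. Subramanian, \emph{The complexity of circuit value and network stability}, J. Comput. System Sci. 44 (1992).
\bibitem{mm} E. J. McDermid and D. F. Manlove, \emph{Keeping partners together: algorithmic results for the hospitals/residents problem with couples}, J. Comb. Optim. 19 (2010).
\bibitem{nv} T. Nguyen and R. Vohra, \emph{Near-feasible stable matchings with couples}, Amer. Econ. Rev. 108 (2018).
\bibitem{pap} C. H. Papadimitriou, \emph{On the complexity of the parity argument and other inefficient proofs of existence}, J. Comput. System Sci. 48 (1994).
\bibitem{ronn} E. Ronn, \emph{NP-complete stable matching problems}, J. Algorithms 11 (1990).
\bibitem{roth} A. E. Roth, \emph{The evolution of the labor market for medical interns and residents: a case study in game theory}, J. Polit. Econ. 92 (1984).
\bibitem{schaefer} T. J. Schaefer, \emph{The complexity of satisfiability problems}, STOC 1978.
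\end{thebibliography}

\end{document}
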